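# Optimal bi-continuity and fast rigid matching for Euclidean clouds of unordered points

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete invariant of point clouds is most useful when the distance between its values reflects how well the clouds can be superimposed. The Nested Distributed Projection achieves this for $m$ unordered points in the plane, with Lipschitz constants $6$ and $3\sqrt2$ and time $O(m^{3.5}\log m)$. We solve the same problem in every fixed dimension $n$ with both constants equal to $1$. The distance and a point matching are computed within any fixed factor $1+\varepsilon$ in time $m^{n/2+1+o(1)}$, whereas known alignment methods give $m^{n+o(1)}$. Under the Strong Exponential Time Hypothesis, the exponent cannot be less than $\max\{2,n/2\}$. The key new result is a sharp bound: any $m$ points in $\mathbb R^n$ have $O(m^{n/2})$ essentially different approximate symmetries at every scale.

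## 1. Importance of sharp constants and fast matching

A *cloud* is a multiset of $m$ unordered points in $\mathbb R^n$, such as the atomic centers of a molecule. A *rigid motion* is a map $p\mapsto gp+t$ with $g\in\mathrm{SO}(n)$. Measured clouds almost never agree exactly, so an invariant should also quantify their disagreement. The paper (Anonymous, n.d.), called *the source* below, posed this task as follows.

**Problem 1.1.** *Construct an invariant $I$ of $m$-point clouds in $\mathbb R^n$ and a distance $d$ on its values with these properties.*

***(a) Completeness:*** *$I(A)=I(B)$ exactly when a rigid motion maps $A$ to $B$.*

***(b) Metric axioms:*** *$d$ is a metric.*

***(c) Lipschitz continuity:*** *moving all points by at most $\delta$ moves $I$ by at most $\lambda\delta$.*

***(d) Realizability:*** *the values of $I$ are parametrized, and a cloud can be recovered from each of them.*

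***(e) Point matching:*** *a rigid motion and a bijection match $A$ with $B$ within $\mu\, d(I(A),I(B))$.*

***(f) Computability:*** *for fixed $n$, all these constructions take time polynomial in $m$.*

The product $\lambda\mu\ge1$ is the factor by which $d$ can misjudge the best superposition. The source solved Problem 1.1 for $n=2$ with $\lambda\mu=18\sqrt2$ and left condition (e) open for $n\ge3$.

**Contributions.** Theorem 5.5 solves Problem 1.1 for all $n\ge2$ with $\lambda=\mu=1$. Its main part is Theorem 5.4, which finds an almost optimal matching in time $m^{n/2+1+o(1)}$. No general position or bound on the ratios of distances is assumed. Theorem 6.1 shows that this exponent is conditionally optimal for $n=2$, and within $1$ of optimal for every $n$. For applications that need exact values, Theorem 4.4 gives a second metric in all dimensions, which is faster than the source's metric NBM.

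*Table 1. Metrics for Problem 1.1. Here $\varepsilon,\gamma>0$ are arbitrary constants.*

| Metric | $n$ | $\lambda$ | $\mu$ | Time |
|---|---|---|---|---|
| NBM (source) | $2$ | $6$ | $3\sqrt2$ | $O(m^{3.5}\log m)$ |
| NBM (source) | $\ge3$ | $\le3n^2$ | left open | $O(m^{2n-0.5}\log^n m)$ |
| RBD (Definition 4.1) | $\ge2$ | $1$ | $1$ | $m^{n/2+1+o(1)}$ within a factor $1+\varepsilon$ |
| DPM (Definition 4.3) | $\ge2$ | $2\cdot3^{n-1}$ | $n-1+\sqrt n$ | $O(m^{2n-1+\gamma})$ exactly, randomized |

Hidden constants depend on $n$. Algorithms use the real RAM with roots of bounded-degree polynomials, so a semialgebraic problem of bounded size takes constant time.

## 2. Past work on invariants and rigid matching

**Continuous invariants.** Widdowson & Kurlin (2023) satisfied conditions 1.1(a,b,c,f) in all dimensions. Sverdlov et al. (2025) built bi-Lipschitz networks for planar clouds and, under extra assumptions, for higher dimensions.

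**Alignment.** Alt et al. (1988) studied optimal rigid matching in the plane, and Heffernan & Schirra (1994) gave faster approximate tests. The usual approach in higher dimensions tries all images of a few well-spread points (Goodrich et al., 1999). For centered clouds, it tests $m^{n-1}$ rotations. With almost-linear flow algorithms, as used for bottleneck matching by Cabello et al. (2023), the total is $m^{n+o(1)}$. We know of no better earlier bound for any constant approximation factor.

Our upper bound agrees with this one for $n=2$ and improves it for all $n\ge3$, for example from $m^{3+o(1)}$ to $m^{2.5+o(1)}$ in $\mathbb R^3$.

**Branch and bound** over rotations is a standard registration method (Yang et al., 2016; Oles et al., 2026). Its worst-case time in the latter work is polynomial in the ratio of the radius to an additive tolerance. We also subdivide the space of rotations, but bound the search in terms of $m$ alone.

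**Symmetries.** Liu et al. (2025) studied sets of approximate symmetries. Slavov (2026) considered exact frame counts and stabilizers in classical groups, and proposed a Brascamp–Lieb approach to the orthogonal case. We use the Brascamp–Lieb inequality on $\mathrm{SO}(n)$ of Barthe et al. (2011). Applying such inequalities after a linear normalization goes back to Ball (1991). Our additional task is to make the normalization stable under noise, including for nearly flat clouds.

**Lower bounds** based on orthogonal vectors are known for other distances, such as the Hausdorff distance under translation (Bringmann & Nusser, 2021).

## 3. A complete and realizable invariant

A cloud is *centered* if its center of mass is the origin. The next definition uses the closest-pair idea from congruence testing, due to Matoušek, see (Akutsu, 1998).

**Definition 3.1** (canonical form CF)**.** *Center $A$ and grow an orthonormal sequence, starting from the empty one. Given $e_1,\dots,e_j$, project $A$ to the orthogonal complement of their span. Let $Z$ be the set of unit vectors along the nonzero projections.*

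- *If $Z$ is empty, complete the sequence to an orthonormal basis and stop.*
- *If $Z$ spans a line, append an element of $Z$.*
- *Otherwise, append the Gram–Schmidt orthonormalization of an ordered closest pair of distinct elements of $Z$.*

*Reverse $e_n$ if the final basis is negatively oriented. Write $A$ in this basis as an $n\times m$ matrix with lexicographically sorted columns. The* canonical form $\mathrm{CF}(A)$ *is the lexicographically least matrix over all choices.*

**Theorem 3.2** (completeness and realizability)**.** *The invariant $\mathrm{CF}$ is complete and computable in time $O(m^{\lfloor n/2\rfloor+1}\log m)$. A matrix $Y$ is a value of $\mathrm{CF}$ if and only if $\mathrm{CF}(Y)=Y$, and then its columns form a cloud with this value.*

Thus $Y\mapsto\mathrm{CF}(Y)$ parametrizes all realizable values by unconstrained matrices.

## 4. Two metrics on complete invariants

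The *error* of a bijection $\beta:A\to B$ is $\max_p|p-\beta(p)|$, where $|\cdot|$ is the Euclidean norm.

**Definition 4.1** (distances BD and RBD)**.** *The* bottleneck distance $\mathrm{BD}(A,B)$ *is the least error of a bijection $A\to B$. Its analog for the max norm is $\mathrm{BD}_\infty$. The* rigid bottleneck distance $\mathrm{RBD}(A,B)$ *is the minimum of $\mathrm{BD}(f(A),B)$ over rigid motions $f$.*

The classical distance RBD is a metric on rigid classes, hence on values of CF. Conditions 1.1(c,e) say precisely that $d/\lambda\le\mathrm{RBD}\le\mu d$. So RBD has the best possible constants, and the difficulty lies in computing it.

The source asked whether its Nested Bottleneck Metric NBM satisfies 1.1(e) in $\mathbb R^3$. A thin cloud, similar to those in (Sverdlov et al., 2025), shows that it does not.

**Example 4.2** (NBM in $\mathbb R^3$)**.** Let $A_t=\{(\pm2,t,0),(\pm1,-t,0)\}$ for $0\le t\le1$. The metric NBM compares radii and normalized squared distances, scalar products and triple products. All of them differ by $O(t^2)$ between $A_0$ and $A_t$, so $\mathrm{NBM}(A_0,A_t)=O(t^2)$. However, $A_0$ is collinear, while the convex hull of $A_t$ contains a disk of radius $t$. Hence $\mathrm{RBD}(A_0,A_t)\ge t$.

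The next metric avoids this failure by rescaling separately at each step. It extends the source's planar construction and is related to the weighted frames of Dym et al. (2024).

**Definition 4.3** (Damped Projection Metric DPM)**.** *Let $p_1,\dots,p_m$ lie in an oriented Euclidean vector space of dimension $k$. A* damped projection *consists of $k-1$ numbers, called* losses, *and points $y_1,\dots,y_m\in\mathbb R^k$. If $k=1$, then $y_i$ is the coordinate of $p_i$.*

*If $k\ge2$, set $R=\max_i|p_i|$ and choose an index $j$. Write $p_j=wRe$ with $|e|=1$ and $0\le w\le1$, taking $w=0$ if $R=0$. The first loss is $R-|p_j|$, and the first coordinate of $y_i$ is $wp_i\cdot e$. The remaining losses and coordinates are obtained recursively from the orthogonal projections of all $wp_i$ to $e^\perp$, oriented by its normal $e$. If $w=0$, the choice of $e$ has no effect.*

*Two damped projections with loss vectors $\ell,\ell'$ and clouds $Y,Y'$ are at distance $\max\{|\ell-\ell'|_\infty,\mathrm{BD}_\infty(Y,Y')\}$. After centering $A$ and $B$, define $\mathrm{DPM}(A,B)$ as the Hausdorff distance between their sets of damped projections.*

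**Theorem 4.4** (bi-continuity of DPM)**.** $\mathrm{DPM}$ *is a metric on rigid classes, and*
$$\frac{\mathrm{DPM}}{2\cdot3^{n-1}}\le\mathrm{RBD}\le(n-1+\sqrt n)\,\mathrm{DPM}.$$
*For any $\gamma>0$, its exact value and a matching within the right-hand bound are found in time $O(m^{2n-1+\gamma})$ with high probability.*

## 5. Approximate symmetries and fast algorithms

If two rotations both move $A$ close to $B$, they differ by an approximate symmetry of $A$. Counting these symmetries therefore bounds the size of a search.

**Definition 5.1** (approximate symmetries)**.** *Let $\mathrm{HD}$ denote the Hausdorff distance in $\mathbb R^n$. For a cloud $A$, a number $\delta>0$ and an $n\times n$ matrix $X$, set*
$$S(A,\delta)=\{g\in\mathrm O(n):\mathrm{HD}(gA,A)\le\delta\},\qquad \|X\|_A=\max_{p\in A}|Xp|.$$

**Theorem 5.2** (number of approximate symmetries)**.** *For any cloud $A\subset\mathbb R^n$ of $m$ points and any $\delta>0$, the set $S(A,\delta)$ is covered by $O(m^{n/2})$ sets of diameter at most $\delta$ in $\|\cdot\|_A$. The hidden constant depends only on $n$.*

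**Example 5.3** (sharpness)**.** For small $\delta$, let $A$ be a $\delta$-dense subset of the unit sphere with $m=O(\delta^{1-n})$ points. Then $S(A,\delta)=\mathrm O(n)$, and $\|\cdot\|_A$ is comparable to the operator norm. So a cover needs $\Omega(\delta^{-n(n-1)/2})=\Omega(m^{n/2})$ sets.

**Theorem 5.4** (point matching)**.** *Fix $n\ge2$. Given $m$-point clouds $A,B\subset\mathbb R^n$ and $0<\varepsilon\le1$, a deterministic algorithm finds in time $\varepsilon^{-O(n^2)}m^{n/2+1+o(1)}$ a rigid motion $f$ and a bijection $\beta:A\to B$ with*
$$\max_{p\in A}|f(p)-\beta(p)|\le(1+\varepsilon)\,\mathrm{RBD}(A,B).$$

**Theorem 5.5** (solution with optimal constants)**.** *For every fixed $n\ge2$, the pair $(\mathrm{CF},\mathrm{RBD})$ solves Problem 1.1 with $\lambda=\mu=1$. If the metric and the matching are required only within a fixed factor $1+\varepsilon$, all constructions take time $m^{n/2+1+o(1)}$.*

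The approximation need not spoil the triangle inequality on a finite dataset. Shortest paths in the complete graph weighted by the computed errors give an exact metric between $\mathrm{RBD}$ and $(1+\varepsilon)\mathrm{RBD}$.

## 6. Lower bounds for all accurate solutions

The Strong Exponential Time Hypothesis (SETH) says that, for each $\gamma>0$, there is $k$ such that $k$-SAT with $v$ variables cannot be solved in time $O(2^{(1-\gamma)v})$ (Impagliazzo & Paturi, 2001).

**Theorem 6.1** (near-optimality of the exponent)**.** *Assume SETH, and fix $n\ge2$, $\gamma>0$ and $1\le C<2$. No algorithm with time $O(m^{\max\{2,n/2\}-\gamma})$ approximates $\mathrm{RBD}$ within the factor $C$, even for integer coordinates of $O(\log m)$ bits. In particular, no solution of Problem 1.1 with $\lambda\mu<2$ computes $d(I(A),I(B))$ from $A,B$ in this time.*

This theorem concerns the word RAM. On such inputs and for fixed $\varepsilon$, the algorithm of Theorem 5.4 handles only algebraic numbers of bounded degree and $O(\log m)$ bits. Hence both bounds hold in the same model.

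## 7. Discussion: conclusions and limitations

Problem 1.1 has a solution with optimal constants in every dimension. Under SETH, the exponent for evaluating it within $1+\varepsilon<2$ equals $2$ in the plane and lies between $\max\{2,n/2\}$ and $n/2+1$ in general. We do not close this gap for $n\ge3$.

The fast algorithm approximates RBD. Its exact computation is polynomial but much slower, while the exact metric DPM has larger constants. The lower bound does not apply when $\lambda\mu\ge2$. Finally, the stated times rely on theoretical flow algorithms, and we report no experiments.

## References

Akutsu, T. On determining the congruence of point sets in $d$ dimensions. *Comput. Geom.* 9, 1998.

Alt, H., Mehlhorn, K., Wagener, H., Welzl, E. Congruence, similarity, and symmetries of geometric objects. *Discrete Comput. Geom.* 3, 1988.

Anonymous. Machine learning on rigid classes of Euclidean clouds of unordered points. ICML submission, n.d.

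Ball, K. Volume ratios and a reverse isoperimetric inequality. *J. London Math. Soc.* 44, 1991.

Barthe, F., Cordero-Erausquin, D., Ledoux, M., Maurey, B. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011. Numbering follows arXiv:0907.2858.

Basu, S., Pollack, R., Roy, M.-F. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

van den Brand, J., et al. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.

Bringmann, K., Nusser, A. Translating Hausdorff is hard. arXiv:2101.07696, 2021.

Cabello, S., Cheng, S.-W., Cheong, O., Knauer, C. Geometric matching and bottleneck problems. arXiv:2310.02637, 2023.

Dym, N., Lawrence, H., Siegel, J. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

Goodrich, M., Mitchell, J., Orletsky, M. Approximate geometric pattern matching under rigid motions. *IEEE TPAMI* 21, 1999.

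Heffernan, P., Schirra, S. Approximate decision algorithms for point set congruence. *Comput. Geom.* 4, 1994.

Impagliazzo, R., Paturi, R. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.

Liu, J., Chen, D., Wei, G.-W. Parametrization of symmetry in data. arXiv:2508.07531, 2025.

Oles, V., Cecil, B., Vixie, K. Approximating the Gromov–Hausdorff distance restricted to Euclidean isometries. arXiv:2612.46158, 2026.

Slavov, K. Sharp bounds for frame counts and setwise stabilizers in classical groups. arXiv:2608.11863, 2026.

Sverdlov, Y., Rosen, E., Dym, N. Toward bilipshiz geometric models. arXiv:2511.11735, 2025.

Widdowson, D., Kurlin, V. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. *CVPR*, 2023.

Williams, R. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.* 348, 2005.

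Yang, J., Li, H., Campbell, D., Jia, Y. Go-ICP: a globally optimal solution to 3D ICP point-set registration. *IEEE TPAMI* 38, 2016.

## Introduction to appendices

Appendix A covers sections 3 and 4. Appendix B counts approximate symmetries, Appendix C turns this count into an algorithm, and Appendix D proves the lower bounds. For a matrix $X$, we write $\|X\|$ for the operator norm and $|X|_\infty$ for the largest absolute value of an entry.

## A. Proofs for sections 3 and 4

***Proof of Theorem 3.2.*** If $Z$ contains non-parallel vectors, a closest pair is not antipodal and so is linearly independent. Coordinates along arbitrarily added vectors vanish, so the completion does not affect the matrix. All other choices commute with rotations. Hence CF is invariant. Its columns form a rigid copy of $A$, which gives completeness and the realizability criterion.

By a packing argument, each element of $Z$ belongs to $O(1)$ closest pairs. A pair step therefore has $O(m)$ choices, found in time $O(m^2)$. Each branch has at most $\lfloor n/2\rfloor$ pair steps, and other steps have at most two choices. Building and sorting the $O(m^{\lfloor n/2\rfloor})$ matrices takes the stated time. □

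***Proof of Theorem 4.4.*** *Left inequality.* Suppose $|p_i-p_i'|\le\delta$ for all $i$ in dimension $k$. We claim that the same choices of indices give losses and coordinates differing by at most $3^{k-1}\delta$. This is clear for $k=1$.

For $k\ge2$, the first losses differ by at most $2\delta$. Assume $R\ge R'$. Let $u$ rotate $e$ to $e'$ in a plane containing both and fix the orthogonal complement of this plane. If $R'>0$, then
$$\|wu-w'\mathrm{Id}\|=|we-w'e'|=\Big|\frac{p_j}R-\frac{p_j'}{R'}\Big|\le\frac{\delta+(R-R')}R\le\frac{2\delta}R .$$
Hence $|u(wp_i)-w'p_i'|\le3\delta$, which also holds if $R'=0$. The map $u:e^\perp\to e'^\perp$ preserves orientation. So the first coordinates are $3\delta$-close, and so are the inputs to the recursion after identification by $u$. The claim follows by induction. Centering at most doubles a perturbation, which gives the constant $2\cdot3^{n-1}$.

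*Right inequality.* Multiplication by $w$ moves each point by at most $(1-w)R$, which is the first loss. By induction, the cloud of any damped projection is matched with a rigid copy of the input within the sum of its losses.

Always choosing a farthest point gives a damped projection $(0,Y)$ of $A$. Some damped projection $(\ell',Y')$ of $B$ lies within $H=\mathrm{DPM}(A,B)$ of it. Then $Y$ is a rigid copy of $A$, while $\mathrm{BD}(Y,Y')\le\sqrt nH$ and $\mathrm{RBD}(Y',B)\le(n-1)H$. This proves the inequality and constructs the matching.

*Axioms and time.* Symmetry and the triangle inequality are inherited from the Hausdorff distance. The two inequalities give the coincidence axiom. There are at most $m^{2n-2}$ distances $\mathrm{BD}_\infty$ to compute. Each takes time $O(m^{1+\gamma})$ with high probability, by Corollary 12 of (Cabello et al., 2023) and the remark following it. □

## B. Counting approximate symmetries

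Let $\nu$ be the uniform probability measure on $S^{n-1}$. Haar measures below have total mass $1$.

**Lemma B.1** (Barthe et al., 2011, Theorem 6 and Proposition 9)**.** *Let $n\ge2$, and let unit vectors $u_i\in\mathbb R^n$ and numbers $c_i>0$ satisfy $\sum_i c_iu_iu_i^T=\mathrm{Id}$. For any Borel sets $E_i\subset S^{n-1}$,*
$$\mathrm{Haar}\{g\in\mathrm{SO}(n):gu_i\in E_i\text{ for all }i\}\le\prod_i\nu(E_i)^{c_i/2}.$$

The same bound holds on $\mathrm O(n)$: for the second component, apply the lemma to mirror images of the sets $E_i$.

We need a positive combination of the matrices $pp^T$, $p\in A$, that is stable in the Hausdorff distance. Ignore multiplicities, and let $h_A(x)=\max_{p\in A}p\cdot x$. Let $w_p$ be the fraction of the unit ball on which $p$ attains this maximum. Then $\sum_p w_p=1$. With $x$ uniform in the unit ball, set
$$Q(A)=\sum_{p\in A}w_p\,pp^T=\mathbb E\big[\nabla h_A(x)\,\nabla h_A(x)^T\big].$$
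Note that $Q(gA)=gQ(A)g^{-1}$ for all $g\in\mathrm O(n)$.

**Lemma B.2** (a stable quadratic form)**.** *Let $A,A'$ be clouds in the unit ball.*

***(a)*** $\|Q(A)-Q(A')\|=O(\mathrm{HD}(A,A'))$.

***(b)*** *If $A$ contains a unit vector, then $\operatorname{tr}Q(A)\ge1/(2n)$.*

***Proof of Lemma B.2.*** **(a)** Put $\delta=\mathrm{HD}(A,A')$ and $\varphi=h_A-h_{A'}$, so $|\varphi|\le\delta$ on the ball. For a unit vector $v$, put $\psi=\partial_v(h_A+h_{A'})$. Then
$$v^T(Q(A)-Q(A'))v=\mathbb E[\psi\,\partial_v\varphi].$$
On each chord parallel to $v$, convexity makes $\psi$ non-decreasing, with values in $[-2,2]$. Integrate by parts along the chord. The two boundary terms are at most $2\delta$ each in absolute value, and $|\int\varphi\,d\psi|\le4\delta$. Integrating over all chords proves (a), because the matrices are symmetric.

**(b)** For a unit vector $p\in A$ and almost all $x$, we have $|\nabla h_A(x)|\ge h_A(x)/|x|\ge p\cdot x/|x|$. The squared positive part of the last expression has mean $1/(2n)$. □

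***Proof of Theorem 5.2.*** It suffices to obtain sets of diameter $O(\delta)$. Indeed, in a seminormed space of dimension $n^2$, each such set splits into $O(1)$ sets of diameter at most $\delta$.

We use induction on $n$. The cases $n=1$ and $A=\{0\}$ are trivial. Scale so that $\max_{p\in A}|p|=1$. We may assume that $\delta$ is below a small constant depending on $n$, since otherwise all of $\mathrm O(n)$ has diameter $O(\delta)$.

Work in an orthonormal eigenbasis of $Q=Q(A)$, with eigenvalues $1\ge\tau_1\ge\dots\ge\tau_n\ge0$. Lemma B.2 gives $\tau_1\ge1/(2n^2)$ and $\|gQ-Qg\|=O(\delta)$ for $g\in S(A,2\delta)$. For these $g$, it follows that
$$|g_{ij}|\,|\tau_i-\tau_j|=O(\delta)\quad\text{for all }i,j.\tag{1}$$

**Case $\tau_n<\tau_1/2$.** Some gap $\tau_k-\tau_{k+1}$ is at least $1/(4n^3)$. Split $\mathbb R^n=\mathbb R^k\oplus\mathbb R^{n-k}$ at this gap, and let $A_1,A_2$ be the projections of $A$.

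By (1), the off-diagonal blocks of any $g\in S(A,\delta)$ are $O(\delta)$. Each diagonal block $G$ therefore satisfies $G^TG=\mathrm{Id}+O(\delta^2)$. The orthogonal polar factors $g_1,g_2$ of these blocks satisfy $\|g-g_1\oplus g_2\|=O(\delta)$. Projections do not increase HD, so $g_i\in S(A_i,O(\delta))$.

By induction, the pairs $(g_1,g_2)$ fall into $O(m^{k/2}m^{(n-k)/2})=O(m^{n/2})$ classes, within each of which
$$\|g-g'\|_A\le\|g_1-g_1'\|_{A_1}+\|g_2-g_2'\|_{A_2}+O(\delta)=O(\delta).$$

**Case $\tau_n\ge\tau_1/2$.** Put $W=Q^{-1/2}$, so $\|W\|=O(1)$. The function $\tau^{-1/2}$ is Lipschitz on $[1/(4n^2),1]$. Hence (1) gives $\|gW-Wg\|=O(\delta)$ for $g\in S(A,2\delta)$.

For each nonzero $p\in A$ with $w_p>0$, set
$$r_p=|Wp|,\qquad u_p=Wp/r_p,\qquad c_p=w_pr_p^2.$$
Then $\sum_p c_pu_pu_p^T=WQW=\mathrm{Id}$, and taking traces gives $\sum_p c_p=n$.

If $g\in S(A,2\delta)$, then $gp$ is within $2\delta$ of some $q\in A$, so $|gWp-Wq|=O(\delta)$. Thus $gu_p$ lies in the set $E_p$ of unit vectors within $O(\delta/r_p)$ of one of the points $Wq/r_p$, $q\in A$. This set is independent of $g$, and $\nu(E_p)\le Cm(\delta/r_p)^{n-1}$ for some $C=C(n)$. Lemma B.1 yields
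$$\mathrm{Haar}\,S(A,2\delta)\le(Cm\delta^{n-1})^{n/2}\exp\Big(\frac{n-1}2\sum_pw_pr_p^2\log\frac1{r_p}\Big)=O\big(m^{n/2}\delta^{n(n-1)/2}\big),$$
because $r^2\log(1/r)\le1$ for all $r>0$.

Take a maximal $\delta$-separated subset of $S(A,\delta)$ in the operator norm. The open balls of radius $\delta/2$ in $\mathrm O(n)$ around its elements are disjoint and lie in $S(A,2\delta)$. Each has measure $\Omega(\delta^{n(n-1)/2})$, so there are $O(m^{n/2})$ of them. The concentric balls of radius $\delta$ cover $S(A,\delta)$, and $\|\cdot\|_A\le\|\cdot\|$. □

## C. Algorithms for section 5

The first lemma is a routine combination of rounding and flows. It uses the fact that an integral maximum flow in a network with $E$ edges and polynomially bounded integer capacities can be found deterministically in time $E^{1+o(1)}$ (van den Brand et al., 2023).

**Lemma C.1** (matching fixed clouds)**.** *For $0<\varepsilon\le1$, a bijection of error at most $(1+\varepsilon)\mathrm{BD}(A,B)$ can be found in time $\varepsilon^{-O(n)}m^{1+o(1)}$.*

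***Proof of Lemma C.1.*** We first describe a test for a threshold $r>0$. In each coordinate, sort the $2m$ values and cut them greedily into groups of span at most $s=\varepsilon r/(4\sqrt n)$, whose minima are more than $s$ apart. Rounding down to these minima moves each point by at most $\varepsilon r/4$.

Each rounded location has $O(\varepsilon^{-n})$ others within distance $(1+\varepsilon/2)r$, which we find from their group indices. A maximum flow on these pairs, with multiplicities as supplies and demands, searches for a bijection. The test succeeds if $\mathrm{BD}\le r$. Any success gives error at most $(1+\varepsilon)r$.

The case $\mathrm{BD}=0$ is detected by sorting. Otherwise, some coordinate difference lies in $[\mathrm{BD}/\sqrt n,\mathrm{BD}]$. So some gap between consecutive sorted coordinates lies in $[\mathrm{BD}/(2m\sqrt n),\mathrm{BD}]$. Multiply all gaps by $2^i$ for $0\le i\le\lceil\log_2(2m\sqrt n)\rceil$. This gives $O(m\log m)$ thresholds, one of which lies in $[\mathrm{BD},2\mathrm{BD}]$.

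Regard $0$ as a failed threshold. Binary search with $\varepsilon=1$ finds consecutive thresholds $r<r'$ with failure at $r$ and success at $r'$. Then $r<\mathrm{BD}$, so $r'\le2\mathrm{BD}$, and the resulting error is at most $4\mathrm{BD}$. Now that BD is known within a factor $4$, it remains to test $O(1/\varepsilon)$ thresholds in a progression of ratio $1+\varepsilon/3$, with accuracy $\varepsilon/3$. □

Next we choose coordinates on rotations that are adapted to $A$. For $i=1,\dots,n$, let $a_i\in A$ be farthest from $V_{i-1}=\operatorname{span}(e_1,\dots,e_{i-1})$, at distance $\sigma_i$. Choose a unit vector $e_i\perp V_{i-1}$ with $a_i\in\sigma_ie_i+V_{i-1}$. Then $\sigma_1\ge\dots\ge\sigma_n$, and $|p\cdot e_i|\le\sigma_i$ for all $p\in A$. Set $\sigma_{n+1}=0$, and let $\Lambda$ be the matrix with columns $\sigma_ie_i$.

For any matrix $X$, we have $\sigma_i|Xe_i|\le|Xa_i|+\sum_{j<i}\sigma_j|Xe_j|$. By induction,
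$$\sigma_i|Xe_i|\le2^{i-1}\max_{j\le i}|Xa_j|.\tag{2}$$
Also $\|X\|_A\le\sum_i\sigma_i|Xe_i|$, so
$$2^{-n}|X\Lambda|_\infty\le\|X\|_A\le n^2|X\Lambda|_\infty.\tag{3}$$
Fix the constants $K=n2^{n+2}$ and $\kappa=2(n^2+1)$.

**Lemma C.2** (a short list of rotations)**.** *In time $m^{n/2+1+o(1)}$, one can list $O(m^{n/2}\log m)$ rotations so that, for every $g_*\in\mathrm{SO}(n)$, some listed $h$ satisfies*
$$|(h-g_*)\Lambda|_\infty\le2K\,\mathrm{BD}(g_*A,B).$$

***Proof of Lemma C.2.*** If $\sigma_1=0$, list the identity. Otherwise we maintain axis-parallel cubes in $\mathbb R^{n\times n}$ with disjoint interiors and a common side $r$. Start from the single cube $[-\sigma_1,\sigma_1]^{n\times n}$ and repeat the following round while $r>0$.

**Prune.** For each cube, choose $g\in\mathrm{SO}(n)$ with $g\Lambda$ in the cube, and add $g$ to the list. Discard the cube if there is no such $g$. By Lemma C.1, find a bijection $\beta:A\to B$ with $\max_p|gp-\beta(p)|\le2\mathrm{BD}(gA,B)$. Discard the cube if this maximum exceeds $\kappa r$.

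**Split or jump.** Check whether some $k\in\{1,\dots,n\}$ satisfies
$$8K\sigma_{k+1}<r\le\frac{\sigma_k}{2\kappa Km}.\tag{4}$$
If not, split every surviving cube into cubes of side $r/2$.

If so, we jump directly to the side $r'=4K\sigma_{k+1}$. Join the points of $A$ that are at distance at most $2\kappa r$. For $i\le k$, let $U_i$ be the connected component of $a_i$, with center of mass $\bar a_i$. Then do the following for every surviving cube.

1. Let $\bar b_i$ be the center of mass of $\beta(U_i)$. List a rotation $h$ minimizing $\max_{i\le k}|h\bar a_i-\bar b_i|$.
2. Replace the cube by a subcube of side $r'$ containing all its points within max-norm distance $r'/2$ of $h\Lambda$.

*Number of rounds.* Every round at least halves $r$, and each $k$ causes at most one jump. In a splitting round, take the largest $k$ with $r\le8K\sigma_k$. Since (4) fails, $\sigma_k/(2\kappa Km)<r\le8K\sigma_k$. Hence there are $O(\log m)$ rounds.

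*Number of cubes.* Fix a surviving representative $g_0$. Every surviving representative $g$ has $\mathrm{BD}(gA,g_0A)\le2\kappa r$, so $g_0^{-1}g\in S(A,2\kappa r)$. By Theorem 5.2 and (3), the matrices $g\Lambda$ lie in $O(m^{n/2})$ sets of diameter $O(r)$. Each such set meets $O(1)$ of our cubes, because their interiors are disjoint.

So every round processes $O(m^{n/2})$ cubes, in time $m^{1+o(1)}$ each. The components $U_i$ take time $O(m^2)$ per jump.

*Correctness.* Put $\delta=\mathrm{BD}(g_*A,B)$, attained by a bijection $\beta_*:A\to B$. The initial cube contains $g_*\Lambda$. Suppose a round starts with a cube containing $g_*\Lambda$, and let $g$ be its representative. We show that the round either lists a suitable rotation or passes such a cube to another round. Since the process ends, this proves the lemma.

If $r\le\delta$, then $g$ is suitable. Otherwise, (3) gives
$$|gp-\beta_*(p)|\le n^2r+\delta\le\kappa r/2\quad\text{for all }p\in A,$$
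so the cube survives. After a split, one of its parts contains $g_*\Lambda$.

Consider a jump. If $\beta_*(p)=\beta(p')$, then $|p-p'|=|gp-gp'|\le2\kappa r$. So $\beta^{-1}\beta_*$ preserves every component, which means $\beta_*(U_i)=\beta(U_i)$. Averaging gives $|g_*\bar a_i-\bar b_i|\le\delta$. By the choice of $h$, the matrix $X=h-g_*$ satisfies $|X\bar a_i|\le2\delta$ for $i\le k$.

By (4), we have $|\bar a_i-a_i|\le2\kappa rm\le\sigma_k/K$. The coordinate of $\bar a_i-a_i$ along $e_j$ is therefore bounded by $\sigma_j/K$ for $j\le k$. For $j>k$, it is bounded by $2\sigma_{k+1}$. Put $y=\max_{j\le k}\sigma_j|Xe_j|$. Since $\|X\|\le2$,
$$|Xa_i|\le2\delta+ny/K+4n\sigma_{k+1}\quad\text{for }i\le k.$$
Now (2) gives $y\le2^n\delta+y/8+n2^{n+1}\sigma_{k+1}$. For $j>k$, we have $\sigma_j|Xe_j|\le2\sigma_{k+1}$. Together these bounds imply
$$|X\Lambda|_\infty\le K(\delta+\sigma_{k+1}).$$
If $\delta\ge\sigma_{k+1}$, then $h$ is suitable. Otherwise $r'>0$ and $|X\Lambda|_\infty\le r'/2$, so the new cube contains $g_*\Lambda$. □

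***Proof of Theorem 5.4.*** Center both clouds. Let $D=\mathrm{RBD}(A,B)$ be attained by $p\mapsto g_*p+t_*$. Averaging over an optimal bijection gives $|t_*|\le D$, so $\mathrm{BD}(g_*A,B)\le2D$. The list from Lemma C.2 thus contains $h_*$ with $|(h_*-g_*)\Lambda|_\infty\le4KD$.

Apply Lemma C.1 with factor $2$ to every listed rotation, and let $U$ be the least error found. By (3), we have $D\le U\le C_0D$ with $C_0=4+8Kn^2$. If $U=0$, we are done. Otherwise set
$$s=\frac{\varepsilon U}{3(n^2+1)C_0}.$$

For each listed $h$, cut the cube of side $8KU$ centered at $h\Lambda$ into $O(\varepsilon^{-n^2})$ cubes of side at most $s$. Where possible, choose a rotation $g$ with $g\Lambda$ in each small cube. Combine these rotations with $O(\varepsilon^{-n})$ translations $t$ forming an $s$-dense subset of $[-U,U]^n$.

One combination has $|(g-g_*)\Lambda|_\infty\le s$ and $|t-t_*|\le s$. For it,
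$$\mathrm{BD}(gA+t,B)\le D+(n^2+1)s\le(1+\varepsilon/3)D.$$
Apply Lemma C.1 with accuracy $\varepsilon/3$ to all combinations and return the best result. Its error is at most $(1+\varepsilon/3)^2D\le(1+\varepsilon)D$. □

***Proof of Theorem 5.5.*** Theorem 3.2 gives conditions (a,d). The minimum in Definition 4.1 is attained, and rigid motions preserve BD, which gives (b,c,e) with $\lambda=\mu=1$. The fast bound follows from Theorems 3.2 and 5.4.

Exact polynomial time is standard. Whether $\mathrm{BD}(gA+t,B)^2\le s$ depends only on the signs of the $m^2$ polynomials $|gp+t-q|^2-s$, which have a bounded number of variables $(s,g,t)$. A cylindrical algebraic decomposition for these polynomials and the equations of $\mathrm{SO}(n)$, with base coordinate $s$, takes polynomial time (Basu et al., 2006). Testing each cell with $g\in\mathrm{SO}(n)$ for a perfect matching gives the least feasible $s$, together with a motion and a bijection. □

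## D. Proof of the lower bounds

Fix a small constant $\eta>0$, on which hidden constants may now depend. For unit vectors $u,z$ and numbers $a,b>0$, we will use the identity
$$|au-bz|^2=(a-b)^2+ab\,|u-z|^2.\tag{5}$$

**Lemma D.1** (removing translations)**.** *Let $R\ge200$, and let all points of $A,B$ have norms in $[R,1.01R]$. Assume that $|p+p'|\le0.02R$ for some $p,p'\in A$. Form $B^+$ by adding to $B$ a fixed finite $\eta$-dense set $F\subset S^{n-1}$. Form $A^+$ by adding $|F|$ copies of the origin to $A$.*

***(a)*** *If $\mathrm{BD}(gA,B)\le1+\eta$ for a rotation $g$, then $\mathrm{RBD}(A^+,B^+)\le1+\eta$.*

***(b)*** *If $\mathrm{RBD}(A^+,B^+)<2-\eta$, then $\mathrm{BD}(gA,B)<3$ for a rotation $g$.*

***Proof of Lemma D.1.*** Part (a) is immediate. For (b), let $f(x)=gx+t$ be optimal. The points $f(p),f(p')$ have norms at most $1.02R$ and are at least $1.98R$ apart. By the parallelogram law, their midpoint has norm at most $R/4$. Hence $|t|\le0.26R$.

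All copies of $f(0)=t$ must therefore be matched onto $F$. Some point of $F$ is at least $|t|+1-\eta$ away from $t$, so $|t|<1$. Removing this translation proves (b). □

**Lemma D.2** (spherical layers)**.** *Let $0<\theta<1$.*

***(a)*** *If a finite multiset is $\theta$-dense in a sphere of positive dimension, replacing one of its points by any point of the sphere changes it by at most $2\theta$ in $\mathrm{BD}$.*

***(b)*** *In time $\theta^{1-n}\operatorname{polylog}(2/\theta)$, one can construct a $\theta$-dense multiset $Z\subset S^{n-1}$ of size $O(\theta^{1-n})$ with $\mathrm{BD}(gZ,Z)\le2\theta$ for all rotations $g$.*

***Proof of Lemma D.2.*** **(a)** The sphere is connected, so the graph joining points at distance at most $2\theta$ is connected. Take a simple path from the removed point to a point within $\theta$ of the new one. Send each vertex of the path to the next, and the last vertex to the new point.

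**(b)** On each facet of $[-1,1]^n$, take a regular grid whose mesh is a small constant times $\theta$. Order its cells so that consecutive cells are adjacent, and project them radially to the sphere. Following this order, cut each projected facet into the same number $O(\theta^{1-n})$ of pieces of equal measure, smaller than the measure of any cell.

Each piece $E_i$ lies within two consecutive cells. Computing cell measures to $O(\log(2/\theta))$ bits locates it up to one further cell. So we can choose rational unit vectors $z_i$ such that all of $E_i$ is within $\theta$ of $z_i$. These vectors form $Z$.

The matrix $\nu(gE_i\cap E_j)$ is a positive multiple of a doubly stochastic matrix, so its support contains a permutation. This permutation matches $gZ$ with $Z$ within $2\theta$. □

***Proof of Theorem 6.1.*** Take a $k$-CNF formula with $v$ variables and $c=\operatorname{poly}(v)$ clauses. We give two constructions of clouds that meet the assumptions of Lemma D.1 and have these properties:

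1. If the formula is satisfiable, then $\mathrm{BD}(gA,B)\le1+\eta$ for some rotation $g$.
2. If $\mathrm{BD}(gA,B)<3$ for some rotation $g$, then the formula is satisfiable.

**Construction with $m=\operatorname{poly}(v)\,2^{2v/n}$.** Here $e_1,\dots,e_n$ is the standard basis. The entries $g_{ji}$ with $j>i$ are local coordinates on $\mathrm{SO}(n)$ at the identity. So there is a rational $\alpha=\alpha(n)>0$ such that any values of these entries in $[0,\alpha]$ occur for a rotation with $\|g-\mathrm{Id}\|\le1/10$.

Split the variables into $n(n-1)/2$ equal blocks indexed by pairs $j>i$, adding dummy variables if needed. Number the assignments of a block by $s=0,\dots,M-1$, where $M=O(2^{2v/(n(n-1))})$. We encode the value $s$ of block $(j,i)$ by $g_{ji}=\alpha s/M$. Put
$$R=\max\{1000(c+n+1),\,20M/\alpha\},\qquad\theta=\frac{\eta}{4nR},$$
and take $Z$ from Lemma D.2(b).

A *test* is a pair $(P,T)$ with $P\subset\{e_1,\dots,e_n\}$ and $T\subset Z$. A rotation $g$ *passes it within $r$* if $|gx-z|\le r$ for some $x\in P$ and $z\in T$. We use $n+c$ tests.

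- For each $i$, take $P=\{e_i\}$ and $T=\{z\in Z:|z-e_i|\le1/5\}$.
- For each clause, take $P=\{e_1,\dots,e_n\}$. Put $z$ in $T$ if some value $s$ of some block $(j,i)$ satisfies the clause and
$$|z-e_i|\le1/5,\qquad|z\cdot e_j-\alpha s/M|\le\alpha/(4M).$$

The rotation encoding a satisfying assignment passes all tests within $\theta$, because $Z$ is $\theta$-dense.

Conversely, suppose $g$ passes all tests within $3/R$. The first $n$ tests give $|ge_i-e_i|\le1/4$ for all $i$. Assign to block $(j,i)$ a value $s$ nearest to $Mg_{ji}/\alpha$. Consider a clause test passed by $x,z$, where $z\in T$ is witnessed by a value $s$ of block $(j,i)$. Then $|x-e_i|\le1/2$, which forces $x=e_i$. So $|g_{ji}-\alpha s/M|<\alpha/(2M)$, and $s$ is the assigned value. Hence every clause is satisfied.

We realize the $l$-th test by two layers of points near the radius $\rho=R+10l$. The extra points below have arbitrary directions.

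| Layer | Points of $A$ | Points of $B$ |
|---|---|---|
| inner | $(\rho-1)Z$ and $(\rho+1)P$ | $\rho Z$ and $\lvert P\rvert-1$ extra points of norm $\rho$ |
| outer | $(\rho+3)Z$ | $(\rho+2)T$, $(\rho+4)(Z\setminus T)$ and one extra point of norm $\rho+4$ |

Suppose $g$ passes the test within $\theta$ through $x,z$. Match $(\rho+1)gx$ with $(\rho+2)z$. By Lemma D.2, the remaining directions in each layer can be matched within $2n\theta$. The matched norms differ by $1$, so all errors are at most $1+2R\cdot2n\theta=1+\eta$. This proves property 1.

Now suppose $\mathrm{BD}(gA,B)<3$. The inner layer has one more point in $A$ than in $B$, so one of its points of $A$ is matched outside this layer. The norms allow only a pair $(\rho+1)gx$, $(\rho+2)z$ with $x\in P$ and $z\in T$. By (5), $g$ passes the test within $3/R$. This proves property 2.

The number of points is $O((c+n)R^{n-1})=\operatorname{poly}(v)\,2^{2v/n}$.

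**Construction with $m=\operatorname{poly}(v)\,2^{v/2}$.** Following Williams (2005), split the variables into two halves. For each half-assignment, mark by $1$ the clauses that it fails to satisfy. This gives two lists of $N=2^{\lceil v/2\rceil}$ vectors $x^i,y^j\in\{0,1\}^c$. The formula is satisfiable exactly when $x^i\cdot y^j=0$ for some $i,j$.

In a coordinate plane of $\mathbb R^n$, let $u_1,\dots,u_N$ be the vertices of a regular polygon on the unit circle. Put $R=\max\{10N,200(c+1)\}$. Let $Z$ be the vertex set of a regular polygon with $O(R)$ vertices that contains all $u_i$ and is $\eta/(4R)$-dense in this circle. The *height* of a point is its norm minus $R$.

Both clouds contain an inner ring $(R+1)Z$ and an outer ring $(R+2c+2)Z$. Repeat one point of the inner ring in $A$ and one point of the outer ring in $B$. On the ray through $u_i$, for $l=1,\dots,c$, add points at the following heights:
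$$A:\quad a_l=2l+1-2x^i_l,\quad a_l'=2l+1;\qquad\qquad B:\quad b_l=2l,\quad b_l'=2l+2y^i_l.$$

Suppose $x^i\cdot y^j=0$, and rotate the plane to take $u_i$ to $u_j$. On all other rays, match $a_l$ with $b_l$ and $a_l'$ with $b_l'$. On the ray through $u_j$, use the shifted matching
$$\text{inner ring}\to b_1,\qquad a_l\to b_l',\qquad a_l'\to b_{l+1}\ (l<c),\qquad a_c'\to\text{outer ring}.$$
All these distances equal $1$, since $x^i_l$ and $y^j_l$ are never both $1$. Lemma D.2(a) matches the remaining ring points within $\eta$. This proves property 1.

Now suppose that no pair is orthogonal, yet a bijection $gA\to B$ has error less than $3$ for some $g\in\mathrm{SO}(n)$. If non-ring points on rays $i$ and $j$ are matched, then $|gu_i-u_j|<3/R$ by (5). Distinct vectors $u_i$ are at least $4/N>6/R$ apart. So these pairs $(i,j)$ form a partial bijection, which we extend to a permutation $\pi$.

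For each $i$, choose $l=l(i)$ with $x^i_l=y^{\pi(i)}_l=1$. Define two multisets.

- $H\subset A$ consists of the inner ring and the points $a_1,a_1',\dots,a_{l-1}',a_l$ of every ray $i$. The latter have heights at most $2l-1$.
- $H'\subset B$ consists of the inner ring and the points $b_1,b_1',\dots,b_{l-1}',b_l$ of every ray $\pi(i)$.

The points of $B\setminus H'$ on ray $\pi(i)$, and all points of the outer ring, have heights at least $2l(i)+2\ge4$. Hence the bijection maps $gH$ into $H'$. This contradicts $|H|=|H'|+1$ and proves property 2.

**Conclusion.** Both constructions take time $m\operatorname{poly}(v)$. Apply Lemma D.1, and round all points to a fixed grid, moving each by at most $\eta$. Satisfiable formulas then give $\mathrm{RBD}\le1+3\eta$, and unsatisfiable ones give $\mathrm{RBD}\ge2-3\eta$. After scaling, the coordinates are integers of $O(\log m)$ bits.

Choose $\eta$ with $C(1+3\eta)<2-3\eta$. Use the second construction for $n\le4$ and the first for $n\ge5$. A $C$-approximation in time $O(m^{\max\{2,n/2\}-\gamma})$ would solve $k$-SAT in time $\operatorname{poly}(v)\,2^{(1-\gamma')v}$, with $\gamma'>0$ independent of $k$. This contradicts SETH.

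Finally, any solution of Problem 1.1 satisfies $\mathrm{RBD}\le\mu d\le\lambda\mu\,\mathrm{RBD}$, which gives the last statement. □
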